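# A SHORT PROOF OF THE GLOBAL ERROR BOUND FOR SYMMETRIC CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A theorem of Miao and Chen states that the natural residual of a solvable symmetric cone complementarity problem is a global error bound, provided that the mapping is a continuous $R_0^s$-function and the residual is $BD$-regular at every solution. Their proof also uses semismoothness of the residual at the solutions, and we show by an example that this hypothesis cannot be omitted. We give a short self-contained proof of the theorem, assuming that at each solution either the mapping or the residual is semismooth in a weak sense. One algebraic identity for the absolute value replaces the differential theory of Löwner operators, and no analysis of level sets is needed. The corresponding bounds for the Fischer-Burmeister merit function and the implicit Lagrangian with parameter $\alpha>1$ are also proved from first principles.

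## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $F:\mathbb V\to\mathbb V$ be continuous. A solution of the associated symmetric cone complementarity problem (SCCP) is a point $x$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

We write $S$ for the set of solutions. An error bound estimates $\operatorname{dist}(x,S)$ by a quantity that can be computed from $x$ and $F(x)$. With $z_+$ denoting the metric projection of $z$ onto $\mathcal K$, put

$$\phi_{\rm NR}(x,y)=x-(x-y)_+,\qquad \phi_{\rm FB}(x,y)=x+y-(x^2+y^2)^{1/2}.$$

The *natural residual* and its norm are

$$H(x)=\phi_{\rm NR}(x,F(x)),\qquad r(x)=\|H(x)\|,$$

and they vanish exactly on $S$. Besides $\psi_{\rm NR}=r^2$, we consider the Fischer-Burmeister merit function $\psi_{\rm FB}(x)=\frac12\|\phi_{\rm FB}(x,F(x))\|^2$ and, for $\alpha>1$, the implicit Lagrangian

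$$\psi_{\rm MS}(x)=2\alpha\langle x,F(x)\rangle-\|x\|^2-\|F(x)\|^2+\|(x-\alpha F(x))_+\|^2+\|(F(x)-\alpha x)_+\|^2 .$$

For linear complementarity problems with an $R_0$-matrix, global error bounds in terms of $r$ can be found in [7, 8]. B. Chen [4] treated nonlinear complementarity problems under $R_0$-type conditions, and Miao and Chen [9] carried this approach over to symmetric cones. Their main result [9, Theorem 5.3] is the bound

$$\operatorname{dist}(x,S)\le\kappa\, r(x)\qquad\text{for all }x\in\mathbb V, \tag{2}$$

for some $\kappa>0$, when $S\neq\emptyset$, $F$ is an $R_0^s$-function, and $H$ is $BD$-regular at all solutions.

One hypothesis has to be made explicit. The argument in [9] uses semismoothness of $H$ at the solutions (see the proof of Theorem 4.5 there). This does not follow from the printed assumptions, and Example 5.1 below shows that (2) can fail without it, even for locally Lipschitz $F$. We therefore assume that at each solution either $F$ or $H$ has a weak form of semismoothness. This covers every continuously differentiable $F$, every semismooth $F$, and every case to which the argument of [9] applies.

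The proof in [9] passes through a weaker $R_0$-type property, bounded level sets, a local error bound and a growth lemma. It also imports four results:

- the comparison of $\phi_{\rm FB}$ with $\phi_{\rm NR}$, which Bi, Pan and Chen [1] obtained using the classification of Euclidean Jordan algebras;
- an inequality of Pan and Chen [10] for $\phi_{\rm FB}$;
- the local estimate of Pang and Qi [11, Proposition 3];
- the semismoothness of $z\mapsto z_+$, due to Sun and Sun [17].

The last of these carries most of the difficulty. It is established through the differential theory of Löwner operators; see [15, 16] for the matrix case. It can also be deduced from semialgebraic geometry [2].

Our proof of (2) cites none of these results. Its only tools are the spectral theorem with its basic consequences, the inverse function theorem and Rademacher's theorem. The main point is the identity

$$|z|=\big(z^2+p(z)^2+2\,|z\circ p(z)|\big)^{1/2}-p(z), \tag{3}$$

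valid for every real polynomial $p\ge0$. Given a point $\bar z$, one can choose $p$ so that at $\bar z$ the square root is taken in the interior of $\mathcal K$, where it is smooth. For the same $p$, the inner absolute value is taken at the origin, where homogeneity alone gives semismoothness.

We have not seen (3) used in this way, but the idea of moving a singularity to the apex of a cone is not new. It underlies cone reducibility in Bonnans and Shapiro [3] and the composite functions of Shapiro [14]. The division of the argument between infinity and a solution follows [4, 9], and the final passage to a singular limit of Jacobians is the standard argument behind [11, Proposition 3].

Section 2 fixes the definitions. Section 3 compares the three merit functions and is needed only for Corollary 5.2. The proof of (2) occupies Sections 4 and 5, and Section 6 contains some final comments.

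Throughout, $G'(x)$ is the Fréchet derivative of a map $G$. If $G$ is Lipschitz near $\bar x$, then by Rademacher's theorem $G'$ exists almost everywhere near $\bar x$, and $\partial_BG(\bar x)$ denotes the set of limits of $G'(x_k)$ along points of differentiability $x_k\to\bar x$. We call $H$ *$BD$-regular* at $\bar x$ if it is Lipschitz near $\bar x$ and every member of $\partial_BH(\bar x)$ is nonsingular.

## 2. Preliminaries

The facts on Euclidean Jordan algebras recalled here are standard; see [5, 6]. The Jordan product $\circ$ is bilinear and commutative, has an identity $e$, and satisfies $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$. The cone $\mathcal K=\{x^2:x\in\mathbb V\}$ is closed, convex and self-dual.

**Theorem 2.1.** (Spectral theorem) [5, Theorem III.1.2] *Every $z\in\mathbb V$ can be written as $z=\sum_{i=1}^m\lambda_ie_i$, where the eigenvalues $\lambda_i$ are real and the $e_i$ are primitive idempotents with $e_i\circ e_j=0$ for $i\ne j$ and $\sum_ie_i=e$.*

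The element $z$ lies in $\mathcal K$ exactly when all $\lambda_i\ge0$, and in $\operatorname{int}\mathcal K$ exactly when all $\lambda_i>0$. Its largest eigenvalue is denoted by $\omega(z)$. Applying the corresponding scalar functions to the eigenvalues produces $z_+$, $z_-=(-z)_+$, $|z|$, the value $p(z)$ of a polynomial, and, for $z\in\mathcal K$, the unique square root $z^{1/2}\in\mathcal K$. In particular,

$$z=z_+-z_-,\qquad \langle z_+,z_-\rangle=0,\qquad \|z_-\|=\operatorname{dist}(z,\mathcal K).$$

Since projection onto $\mathcal K$ is nonexpansive and positively homogeneous, the map $z\mapsto|z|=2z_+-z$ is Lipschitz and positively homogeneous.

Given $x,y\in\mathbb V$, let $h=\phi_{\rm NR}(x,y)$, $a=(x-y)_+$ and $b=(x-y)_-$. Then

$$x=h+a,\qquad y=h+b,\qquad a,b\in\mathcal K,\qquad\langle a,b\rangle=0. \tag{4}$$

Thus both $x$ and $y$ lie within $\|h\|$ of $\mathcal K$. Moreover, since $e\in\operatorname{int}\mathcal K$, there is a constant $c>0$ with $c\|h\|e-h\in\mathcal K$ for all $h$. Taking $y=F(x)$, we get

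$$\|(-x)_+\|\le r(x),\qquad\|(-F(x))_+\|\le r(x),\qquad\omega(H(x))\le c\,r(x). \tag{5}$$

**Definition 2.2.** [9, Definition 2.3(a)] The map $F$ is an *$R_0^s$-function* if

$$\liminf_{k\to\infty}\frac{\omega(H(x_k))}{\|x_k\|}>0$$

whenever $\|x_k\|\to\infty$, $(-x_k)_+/\|x_k\|\to0$ and $(-F(x_k))_+/\|x_k\|\to0$.

**Definition 2.3.** A map $G$ from a neighborhood of $\bar x\in\mathbb V$ to a Euclidean space is *essentially semismooth* at $\bar x$ if it is Lipschitz near $\bar x$ and

$$E_G(x):=G(x)-G(\bar x)-G'(x)(x-\bar x)=o(\|x-\bar x\|) \tag{6}$$

as $x\to\bar x$ outside some Lebesgue null set. This null set is understood to contain the points near $\bar x$ at which $G'$ does not exist.

Every $C^1$ map has this property. So does every semismooth map in the sense of [13], since such a map satisfies (6) with any element of the Clarke Jacobian at $x$ in place of $G'(x)$. The idea of testing only points of differentiability comes from [16, Theorem 3.7].

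## 3. Growth Behavior of the Merit Functions

Both estimates in this section are known, and both follow quickly from (4). The first is [9, Theorem 3.1]; earlier versions appear in [7, 12].

**Theorem 3.1.** *For $\alpha>1$ and $x\in\mathbb V$,*

$$2(\alpha-1)\,\psi_{\rm NR}(x)\le\psi_{\rm MS}(x)\le2\alpha(\alpha-1)\,\psi_{\rm NR}(x).$$

*Proof.* For all $u,v\in\mathbb V$,

$$\|u_+\|^2+2\langle u_+,v\rangle\le\|(u+v)_+\|^2\le\|u_++v\|^2. \tag{7}$$

The left inequality follows from

$$\|(u+v)_+\|^2+\|u_+\|^2\ge2\langle u_+,(u+v)_+\rangle\ge2\langle u_+,u+v\rangle .$$

The right one holds because $\|(u+v)_+\|=\operatorname{dist}(u+v,-\mathcal K)$ and $-u_-\in-\mathcal K$.

Now use (4) with $y=F(x)$, and put $v=(1-\alpha)h$. Then $x-\alpha y=(a-\alpha b)+v$ and $y-\alpha x=(b-\alpha a)+v$. The spectral decomposition of $x-y$ gives $(a-\alpha b)_+=a$ and $(b-\alpha a)_+=b$. Applying (7) twice yields

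$$\|(x-\alpha y)_+\|^2+\|(y-\alpha x)_+\|^2=\|a\|^2+\|b\|^2-2(\alpha-1)\langle a+b,h\rangle+\rho,$$

where $0\le\rho\le2(\alpha-1)^2\|h\|^2$. By (4), we also have

$$2\alpha\langle x,y\rangle-\|x\|^2-\|y\|^2=2(\alpha-1)\big(\|h\|^2+\langle a+b,h\rangle\big)-\|a\|^2-\|b\|^2.$$

Adding the two equations gives $\psi_{\rm MS}(x)=2(\alpha-1)\|h\|^2+\rho$, which proves both bounds. □

The second estimate is due to Tseng [18] for real numbers and to Bi, Pan and Chen [1] in general. The proof below needs no classification. Its first paragraph is the classical eigenvector argument for monotonicity of the square root, a property recorded for Jordan algebras in [6].

**Theorem 3.2.** *For all $x,y\in\mathbb V$,*

$$(2-\sqrt2)\,\|\phi_{\rm NR}(x,y)\|\le\|\phi_{\rm FB}(x,y)\|\le(2+\sqrt2)\,\|\phi_{\rm NR}(x,y)\|.$$

*Proof.* Let $w=(x^2+y^2)^{1/2}$. If $w-x\notin\mathcal K$, there are a nonzero idempotent $f$ and a number $\lambda<0$ with $(w-x)\circ f=\lambda f$ and $\langle w-x,f\rangle=\lambda\|f\|^2$. Since $y^2=(w+x)\circ(w-x)$, this gives the contradiction

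$$0\le\langle y^2,f\rangle=\lambda\langle w+x,f\rangle=2\lambda\langle w,f\rangle-\lambda^2\|f\|^2<0.$$

Hence $w-x\in\mathcal K$, and by symmetry $w-y\in\mathcal K$.

In the notation of (4), it follows that $\langle w,a+b\rangle\ge\langle x,a\rangle+\langle y,b\rangle$. Also $\|w\|^2=\langle w^2,e\rangle=\|x\|^2+\|y\|^2$ and $\langle a,b\rangle=0$. Therefore

$$\|w-a-b\|^2\le\|x-a\|^2+\|y-b\|^2=2\|h\|^2.$$

Since $\phi_{\rm FB}(x,y)=2h-(w-a-b)$, the triangle inequality finishes the proof. □

## 4. Local Behavior of the Natural Residual

We now show that essential semismoothness passes from $F$ to $H$. Two composition rules suffice.

**Lemma 4.1.** *Let $G$ be essentially semismooth at $\bar x$. Then so is $\widetilde G(x)=T(G(x))$, provided that either*

**(a)** *$T$ is $C^1$ near $G(\bar x)$, or*

**(b)** *$G(\bar x)=0$ and $T$ is Lipschitz and positively homogeneous.*

*Proof.* In both cases $\widetilde G$ is Lipschitz near $\bar x$. After enlarging the null set, we need only consider points $x$ at which both $G$ and $\widetilde G$ are differentiable.

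(a) With $u=G(x)$ and $\bar u=G(\bar x)$, the chain rule gives

$$E_{\widetilde G}(x)=\big[T(u)-T(\bar u)-T'(u)(u-\bar u)\big]+T'(u)E_G(x).$$

Both terms are $o(\|x-\bar x\|)$, because $T'$ is continuous and $\|u-\bar u\|=O(\|x-\bar x\|)$.

(b) Let $L$ be a Lipschitz constant of $T$, and let $d=x-\bar x$. For $t>0$, homogeneity gives $(1+t)\widetilde G(x)=T((1+t)G(x))$, so

$$\|(1+t)\widetilde G(x)-\widetilde G(x+td)\|\le L\,\|(1+t)G(x)-G(x+td)\|.$$

Divide by $t$ and let $t\downarrow0$. Since $G$ and $\widetilde G$ vanish at $\bar x$, the result is $\|E_{\widetilde G}(x)\|\le L\|E_G(x)\|$. □

**Theorem 4.2.** *If $F$ is essentially semismooth at $\bar x$, then so is $H$.*

*Proof.* Linear combinations preserve essential semismoothness. Put $z(x)=x-F(x)$. Since $H(x)=\frac12\big(x+F(x)-|z(x)|\big)$, it is enough to treat $x\mapsto|z(x)|$.

Let $\bar z=z(\bar x)$ and $p(t)=\prod_\lambda(t-\lambda)^2$, where $\lambda$ runs over the nonzero eigenvalues of $\bar z$ and an empty product equals $1$. As $p\ge0$, every real $t$ satisfies

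$$|t|+p(t)=\big(t^2+p(t)^2+2|tp(t)|\big)^{1/2}.$$

Applying this to each eigenvalue proves (3) for all $z\in\mathbb V$. At each eigenvalue $t$ of $\bar z$, exactly one of $t$ and $p(t)$ vanishes. Hence

$$\bar z\circ p(\bar z)=0\qquad\text{and}\qquad\bar z^2+p(\bar z)^2\in\operatorname{int}\mathcal K. \tag{8}$$

The square root is $C^1$ on $\operatorname{int}\mathcal K$ by the inverse function theorem. Indeed, squaring maps $\operatorname{int}\mathcal K$ bijectively onto itself, and its derivative $v\mapsto2u\circ v$ at $u\in\operatorname{int}\mathcal K$ is invertible because $\langle u\circ v,v\rangle=\langle u,v^2\rangle>0$ for $v\ne0$.

Now substitute $z=z(x)$ in (3) and read the right side from the inside out. The polynomial expressions in $z(x)$ are essentially semismooth at $\bar x$ by Lemma 4.1(a). So is $|z(x)\circ p(z(x))|$, by Lemma 4.1(b) and the first part of (8). So is the square root, by Lemma 4.1(a) and the second part of (8). Thus $|z(x)|$ is essentially semismooth at $\bar x$. □

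## 5. Global Error Bound

**Theorem 5.1.** *Let $F$ be a continuous $R_0^s$-function with $S\ne\emptyset$. Suppose that at each point of $S$ the residual $H$ is $BD$-regular and at least one of $F$ and $H$ is essentially semismooth. Then there is $\kappa>0$ such that*

$$\operatorname{dist}(x,S)\le\kappa\,r(x)\qquad\text{for all }x\in\mathbb V.$$

*Proof.* If no such $\kappa$ exists, then each of the open sets

$$U_k=\{x\in\mathbb V:\ k\,r(x)<\operatorname{dist}(x,S)\},\qquad k=1,2,\dots,$$

contains a point $x_k$.

Suppose that $\|x_k\|\to\infty$ along a subsequence. Since $\operatorname{dist}(x_k,S)\le\|x_k\|+\operatorname{dist}(0,S)$, we have $r(x_k)/\|x_k\|\to0$ along it. By (5), this subsequence satisfies the premises of Definition 2.2 and violates its conclusion. So $\{x_k\}$ is bounded.

Pass to a subsequence with $x_k\to\bar x$. Then $r(x_k)\to0$, so $\bar x\in S$. By hypothesis or by Theorem 4.2, $H$ satisfies (6) at $\bar x$ outside a null set $N$. Because $U_k$ is open, moving $x_k$ by less than $1/k$ allows us to assume that $x_k\in U_k\setminus N$. We have $\|x_k-\bar x\|\ge\operatorname{dist}(x_k,S)>k\,r(x_k)$, so the unit vectors $d_k=(x_k-\bar x)/\|x_k-\bar x\|$ are defined, and for large $k$

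$$\|H'(x_k)d_k\|=\frac{\|H(x_k)-E_H(x_k)\|}{\|x_k-\bar x\|}\le\frac1k+\frac{\|E_H(x_k)\|}{\|x_k-\bar x\|}\longrightarrow0 .$$

The derivatives $H'(x_k)$ are bounded by a local Lipschitz constant of $H$. Along a further subsequence, $H'(x_k)\to V\in\partial_BH(\bar x)$ and $d_k\to d$. Then $\|d\|=1$ and $Vd=0$, contrary to $BD$-regularity. □

Combining this with the lower bounds in Theorems 3.1 and 3.2 gives [9, Corollary 1] in the following explicit form.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, and with the same $\kappa$, for all $x\in\mathbb V$ and $\alpha>1$,*

$$\operatorname{dist}(x,S)\le(1+\sqrt2)\,\kappa\,\psi_{\rm FB}(x)^{1/2},\qquad\operatorname{dist}(x,S)\le\frac{\kappa}{\sqrt{2(\alpha-1)}}\,\psi_{\rm MS}(x)^{1/2}.$$

The next example shows that the semismoothness assumption cannot be deleted from Theorem 5.1.

**Example 5.1.** Take $\mathbb V=\mathbb R$ and $\mathcal K=[0,\infty)$, so that $H(x)=\min\{x,F(x)\}$. Let

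$$A=\{0\}\cup\{2^{-k}:k\ge1\},\qquad F(x)=\operatorname{dist}(x,A)+x^2 .$$

The function $F$ is locally Lipschitz and is positive except at $0$, so $S=\{0\}$. Every sequence admitted in Definition 2.2 tends to $+\infty$, and $H(x)=x$ for $x\ge1$. Hence $F$ is an $R_0^s$-function.

For $x\le0$ we have $H(x)=x$. For $0<x\le\frac12$, both $\operatorname{dist}(x,A)$ and $x^2$ are at most $x/2$, so $H(x)=F(x)$. Thus on $(0,\frac12)$ the derivative of $H$ equals $2x\pm1$ wherever it exists. It does not exist at $0$, because the left derivative is $1$ while $H(2^{-k})=4^{-k}$. Consequently $\partial_BH(0)=\{-1,1\}$, and $H$ is $BD$-regular at the only solution. Nevertheless,

$$\frac{\operatorname{dist}(2^{-k},S)}{r(2^{-k})}=2^k\to\infty,$$

so $r$ is not even a local error bound.

## 6. Concluding Remarks

The Jordan structure enters the proof of Theorem 5.1 only through the inequalities (5) and Theorem 4.2, which rests on the identity (3). The $R_0^s$-condition serves only to keep the sequence $\{x_k\}$ bounded. If it is dropped and the other assumptions are kept, the same proof shows that (2) holds on every bounded set, with $\kappa$ depending on the set. In particular, under those assumptions $r$ is a local error bound whenever $S$ is bounded. This recovers [9, Theorem 4.5], again with its semismoothness hypothesis made explicit.

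## REFERENCES

[1] S.-J. Bi, S.-H. Pan and J.-S. Chen, *The same growth of FB and NR symmetric cone complementarity functions*, Optimization Letters, **6** (2012), 153–162.

[2] J. Bolte, A. Daniilidis and A. Lewis, *Tame functions are semismooth*, Mathematical Programming, **117** (2009), 5–19.

[3] J. F. Bonnans and A. Shapiro, "Perturbation Analysis of Optimization Problems," Springer, New York, 2000.

[4] B. Chen, *Error bounds for $R_0$-type and monotone nonlinear complementarity problems*, Journal of Optimization Theory and Applications, **108** (2001), 297–316.

[5] J. Faraut and A. Korányi, "Analysis on Symmetric Cones," Oxford University Press, New York, 1994.

[6] M. S. Gowda, R. Sznajder and J. Tao, *Some P-properties for linear transformations on Euclidean Jordan algebras*, Linear Algebra and its Applications, **393** (2004), 203–232.

[7] Z.-Q. Luo, O. L. Mangasarian, J. Ren and M. V. Solodov, *New error bounds for the linear complementarity problem*, Mathematics of Operations Research, **19** (1994), 880–892.

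[8] O. L. Mangasarian and J. Ren, *New improved error bounds for the linear complementarity problem*, Mathematical Programming, **66** (1994), 241–255.

[9] X.-H. Miao and J.-S. Chen, *Error bounds for symmetric cone complementarity problems*, Numerical Algebra, Control and Optimization, **3** (2013), 627–641.

[10] S.-H. Pan and J.-S. Chen, *A one-parametric class of merit functions for the symmetric cone complementarity problem*, Journal of Mathematical Analysis and Applications, **355** (2009), 195–215.

[11] J.-S. Pang and L. Qi, *Nonsmooth equations: Motivation and algorithms*, SIAM Journal on Optimization, **3** (1993), 443–465.

[12] J.-M. Peng, *Equivalence of variational inequality problems to unconstrained minimization*, Mathematical Programming, **78** (1997), 347–355.

[13] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Mathematical Programming, **58** (1993), 353–367.

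[14] A. Shapiro, *On a class of nonsmooth composite functions*, Mathematics of Operations Research, **28** (2003), 677–692.

[15] A. Shapiro, *On the differentiability of symmetric matrix valued functions*, Journal of Convex Analysis, **30** (2023), 1307–1317.

[16] D. Sun and J. Sun, *Semismooth matrix-valued functions*, Mathematics of Operations Research, **27** (2002), 150–169.

[17] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Mathematics of Operations Research, **33** (2008), 421–445.

[18] P. Tseng, *Growth behavior of a class of merit functions for the nonlinear complementarity problem*, Journal of Optimization Theory and Applications, **89** (1996), 17–37.
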